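# A Quasi-Polynomial SDP Gap for Sparse PCA on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Papailiopoulos and Rubinstein constructed a positive semidefinite random-walk matrix on which the standard semidefinite program (SDP) for Sparse PCA has constant value, although the optimum is $1/\exp\exp(\Omega(\sqrt{\log\log n}))$. We ask how far this "quasi-quasi-polynomial" gap can be pushed, and show that the answer for such matrices is quasi-polynomial. We give:

1. instances with SDP value $1-o(1)$ and optimum at most $\exp(-(\log n)^{1/3-o(1)})$; and
2. a rounding argument that limits the gap to $\exp(O(\sqrt{\log n}))$ whenever the SDP value is bounded below by a constant.

The construction replaces the Reed–Muller "short code" with a code built from lossless linear projections.

## 1 Introduction

Given a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$ and an integer $k\ge1$, Sparse PCA asks for
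$$\mathrm{OPT}_k(A)=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.$$
The standard relaxation [dEJL07] is
$$\mathrm{SDP}_k(A)=\max\Big\{\operatorname{tr}(AX):\ X\succeq0,\ \operatorname{tr}X=1,\ \sum_{i,j}|X_{ij}|\le k\Big\}.$$

Call $A$ a *walk matrix* if it is symmetric, PSD and entrywise nonnegative, with all row sums equal to $1$. On these inputs, Sparse PCA is the spectral form of Small-Set Expansion. Chan, Papailiopoulos and Rubinstein [CPR15] use walk matrices both for their Small-Set Expansion hardness and for their SDP gap. Their gap instance has
$$\mathrm{SDP}_k(A)\ge 1/e,\qquad \mathrm{OPT}_k(A)\le 1/\exp\exp\big(\Omega(\sqrt{\log\log n})\big).$$

They point out that this factor falls short of quasi-polynomial and polynomial ones. Can an instance of the same kind reach either? We show that it can reach the first and cannot reach the second.

1. For infinitely many $n$ there is a $k$ such that, for every $\varepsilon\in(0,1]$, some walk matrix has
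$$\mathrm{SDP}_k(A)\ge e^{-\varepsilon},\qquad \mathrm{OPT}_k(A)\le2\exp\big(-\varepsilon(\log n)^{1/3-o(1)}\big)$$
(Theorem 6.3). The logarithm of the gap thus rises from $(\log n)^{o(1)}$ to a fixed power of $\log n$.
2. Every walk matrix with $\mathrm{SDP}_k(A)=\Omega(1)$ has gap at most $\exp(O(\sqrt{\log n}))$ (Theorem 2.1).

The worst gap in this regime is therefore $\exp((\log n)^{\Theta(1)})$. We do not determine the exponent, which lies between $1/3$ and $1/2$.

### 1.1 Discussion of techniques

**What the short code provides.** Let $V$ be a vector space of dimension $m$. The *odd image* of a set $\alpha\subseteq V$ under a linear map consists of the values with an odd number of preimages in $\alpha$. For a gap of about $e^m$, it suffices to have a list of linear maps with two properties. Nonempty small sets must have a nonempty odd image. Also, any set whose odd images are small on average must have exactly the same odd images as some small set.

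The resulting graph has $\log_2 n$ equal to the $\mathbb F_2$-rank of the fibers of the maps. The short code takes all maps $\mathbb F_2^m\to\mathbb F_2^{\Theta(\log m)}$, and their fibers have rank $m^{\Theta(\log m)}$. Our list has only $m^{3+o(1)}$ fibers in total.

**Lossless projections.** The obstacle to using few maps is a small set that is visible to one map and cancels under all the others. Such sets produce sparse vectors of high value. We exclude them with lossless condensers, which are nearly injective on sets far larger than the number of maps.

**Gluing and recursion.** Our main lemma says that consistent small sets in suitable quotients of a space come from one small set in the space itself. We apply it recursively, until the quotients are small enough to list all their elements. Consistency between two quotients is enforced by short "fingerprints" that they share.

### 1.2 Related work

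**Gaps on graphs.** To our knowledge, the bound of [CPR15] was the best known for walk matrices with constant SDP value. It rests on the short code of Barak et al. [BGH+12], who asked for shorter codes with the same applications. We use their passage from testable codes to Cayley graphs; see also [GVZ14]. The SDP is essentially the spectral profile relaxation of [RST10]. Recently, Ebrahimnejad and Oveis Gharan [EO26] refuted a related conjecture of Steurer about nearly orthogonal vectors. Their result concerns vertex expansion, whereas we need a bound on the quadratic form.

**Random instances.** Relaxations of Sparse PCA have also been studied on signed random matrices [KNV15, HKP+17], where polynomial gaps occur. By Theorem 2.1, no polynomial gap occurs on walk matrices with constant SDP value.

**Borrowed tools.** Theorem 2.1 adapts the random-walk argument of Arora, Barak and Steurer [ABS10]. Lemma 3.1 and its proof are a variant of Kalev and Ta-Shma's [KT22], following [GUV09]. That few projections can determine very large point sets is also familiar from discrete tomography [MPŠ08]. Our gluing lemma draws on the transitivity argument of Raz and Safra [RS97], tensor-code testing [BS06, Vid15], and the stability of near-covers [DM22]. The recursion is modelled on proof composition [AS98]. Khot and Saket [KS14] used sums of assignments modulo 2 to obtain a similar quantitative jump for hypergraph coloring.

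### 1.3 Organization

Section 2 proves the upper bound. Sections 3 and 4 develop lossless projections and gluing. Section 5 builds the code, and Section 6 turns it into the gap instance. We write $\log$ for $\log_2$.

## 2 An $\exp(O(\sqrt{\log n}))$ upper bound

**Theorem 2.1.** *Let $A$ be a walk matrix and $\lambda=\mathrm{SDP}_k(A)$. Then*
$$\frac{\mathrm{SDP}_k(A)}{\mathrm{OPT}_k(A)}\le4\lambda^{-2}\exp\Big(2\sqrt{\ln k\cdot\ln(1/\lambda)}\Big).$$

*Proof.* Let $X$ be optimal and let $r\ge1$ be an integer. Jensen's inequality gives
$$\lambda^{2r}\le\operatorname{tr}(A^{2r}X)\le k\max_{i,j}(A^{2r})_{ij}.$$
Since $A^{2r}$ is PSD, the maximum is attained at a diagonal entry $(i,i)$. The vector $v=A^re_i$ has $\|v\|_1=1$ and $\|v\|_2^2\ge\lambda^{2r}/k$. By Jensen again, $(A^{2r+1})_{ii}\ge((A^{2r})_{ii})^{1+1/(2r)}$. So $x=v/\|v\|_2$ satisfies
$$x^\top Ax\ge\lambda k^{-1/(2r)},\qquad\|x\|_1\le\sqrt k\,\lambda^{-r}.$$

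Sort the entries of $x$ in decreasing order and cut $x$ into $k$-sparse pieces $x^{(1)},x^{(2)},\dots$. Then $\|x^{(l+1)}\|_2\le\|x^{(l)}\|_1/\sqrt k$, so $\sum_l\|x^{(l)}\|_2\le2\lambda^{-r}$. The triangle inequality for the seminorm defined by $A$ gives $x^\top Ax\le4\lambda^{-2r}\mathrm{OPT}_k(A)$.

The gap is thus at most $4\lambda^{-2r}k^{1/(2r)}$. Take $r=1+\lfloor\frac12\sqrt{\ln k/\ln(1/\lambda)}\rfloor$, or let $r\to\infty$ if $\lambda=1$. ∎

## 3 Lossless projections

From now on $T$ is a sufficiently large integer, $\ell=\log T$, and $q$ is a prime with $2^{\sqrt\ell}\le q\le2^{\sqrt\ell+1}$. In Sections 3–5, all vector spaces are over $\mathbb F_q$.

For a subspace $K\le W$ and a set $\alpha\subseteq W$, let $\alpha/K$ be the set of cosets of $K$ that meet $\alpha$. The *odd image* of $\alpha$ modulo $K$ is the set of cosets that meet $\alpha$ in an odd number of points. Taking odd images respects symmetric differences and composition of maps, and never increases size.

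A list of subspaces $(K_x)$ is *$(S,\delta)$-lossless* if
$$\mathbb E_x|\alpha/K_x|\ge(1-\delta)|\alpha|\quad\text{whenever }|\alpha|\le S.$$
We call $\delta$ the *loss*. With no parameters, *lossless* means $(T,\eta)$-lossless for $\eta=1/2000$. A list is lossless *modulo $L$* if its image in $W/L$ is lossless. A list of linear maps is lossless if the list of kernels is.

Losses add under composition. Losslessness survives restriction to a subspace. It also survives enlarging the ambient space, since we may treat each coset of the old space separately.

At most $2(|\alpha|-|\alpha/K|)$ points of $\alpha$ share their coset with another point of $\alpha$. Hence every lossless list has the following properties.

- **(L1)** A nonzero vector lies in at most a $2\eta$ fraction of the $K_x$.
- **(L2)** A nonempty set of size at most $T$ has a nonempty odd image modulo some $K_x$.

Let $\mathcal P_D$ be the space of polynomials of degree less than $D$. For $x\in\mathbb F_q$, let $J^h_x(f)=(f(x),f'(x),\dots,f^{(h-1)}(x))$.

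**Lemma 3.1** (after [KT22]). *If $u$ is a positive integer with $u^h>qS$, then $(J_x^h)_{x\in\mathbb F_q}$ is $(S,Dhu/q)$-lossless on $\mathcal P_D$.*

*Proof.* We may assume $Dhu<q$. Let $|\alpha|\le S$. By counting coefficients, there is a nonzero polynomial $Q_0(Y_0,\dots,Y_{h-1})$, of degree less than $u$ in each variable, that vanishes at $J^h_x(f)$ for all $f\in\alpha$ and all $x$. Write $Q[f]=Q(f,f',\dots,f^{(h-1)})$. Each $Q_0[f]$ with $f\in\alpha$ has $q$ roots and degree less than $Dhu$, so it is zero.

Let $Q_{i+1}$ be the partial derivative of $Q_i$ in the highest-indexed variable that occurs in $Q_i$. Since $u<q$, this sequence ends at a nonzero constant. For $f\in\alpha$, let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $x$ *regular* for $f$ if $Q_{i(f)+1}(J^h_xf)\ne0$. All but at most $Dhu$ points are regular for $f$. It suffices to show that $J^h_x$ separates any distinct $f,g\in\alpha$ for both of which $x$ is regular.

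Suppose $J^h_xf=J^h_xg$. If $i(f)<i(g)$, then $Q_{i(f)+1}[g]=0$, which contradicts regularity for $f$. By symmetry, $i(f)=i(g)=i$. Let $Y_r$ be the highest variable in $Q_i$, and let $f-g$ vanish at $x$ to order exactly $e$, so that $h\le e<D$.

Expand $Q_i[f]-Q_i[g]$ in powers of the differences $(f-g)^{(l)}$, $l\le r$. The term $Q_{i+1}[g]\cdot(f-g)^{(r)}$ vanishes at $x$ to order exactly $e-r\ge1$. Every other term vanishes to higher order. This contradicts $Q_i[f]=Q_i[g]=0$. ∎

**Lemma 3.2.** *Let $(K_x)$ be a list of subspaces of $U$.*

*(a) If it is $(T,\delta)$-lossless, then $(K_x\otimes\mathbb F_q^r)$ is $(T,2\delta\ell)$-lossless in $U^r$, for every $r$.*

*(b) If $L\le U$ and the list is $(T|L|,\delta)$-lossless, then it is $(T,\delta)$-lossless modulo $L$.*

*Proof.* (a) We show by induction on $r$ that the expected drop in the size of $\alpha$ is at most $2\delta|\alpha|\log|\alpha|$. The case $r=0$ is trivial.

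Split $\alpha$ by its first coordinate into classes of sizes $n_1\ge n_2\ge\cdots$. Call a class *lost* if its first coordinate is congruent modulo $K_x$ to that of an earlier class. The first class is never lost. For $i\ge2$, the expected number of lost classes among the first $i$ is at most $\delta i\le2\delta(i-1)$. By summation by parts, the lost classes have expected total size at most $2\delta\sum_{i\ge2}n_i$.

The remaining classes have disjoint images. So the expected drop is at most
$$2\delta\sum_{i\ge2}n_i+2\delta\sum_in_i\log n_i\le2\delta|\alpha|\log|\alpha|,$$
where we used $n_i\le|\alpha|/2$ for $i\ge2$.

(b) Apply losslessness to the full preimage of $\alpha\subseteq U/L$. Each coset of $K_x+L$ contains at most $|L|$ cosets of $K_x$. ∎

We use Lemma 3.1 in two settings.

- Let $d=\lfloor q/\ell^6\rfloor$ and $b=\lceil2\ell\rceil$. Taking $u=2$, the maps $J^b_x:\mathbb F_q^d\to\mathbb F_q^b$ are $(T,O(\ell^{-5}))$-lossless.
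- From here on let $u=\lfloor q/\ell^{23}\rfloor$, and let $s$ be least with $u^s>qT$. With this $u$, the loss in Lemma 3.1 is at most $\ell^{-3}$ whenever $D,h\le\ell^{10}$. Moreover,
$$s=O(\sqrt\ell),\qquad q^{s+3}\le T\cdot2^{O(\sqrt\ell\log\ell)}.\tag{1}$$

**Lemma 3.3** (Fingerprints). *Let $1\le D\le T$. Every space of dimension at most $D$ has a $(T,\ell^{-2})$-lossless list of at most $(Dq)^2$ linear maps to $\mathbb F_q^s$.*

*Proof.* Pad with zeros, cut the coordinates into blocks of length $d$, and apply the same $J^b_x$ to every block. By Lemma 3.2(a) the loss is $O(\ell^{-4})$. The new dimension is at most $\max(b,D/\sqrt q)$. After $\lceil2\log_qD\rceil=O(\sqrt\ell)$ such rounds the dimension is at most $b$, and we finish with $J^s_x$. Each round multiplies the number of maps by $q$, and the total loss is $O(\ell^{-3})$. ∎

We call these maps *fingerprints*. By (L2), two sets of total size at most $T$ are equal if they have the same odd image under every fingerprint.

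## 4 Gluing sparse sets

A *frame* in $W$ consists of three lists of subspaces $(K_{a,x})_{x\in[j]}$, $a=1,2,3$, with the following properties.

- **(F1)** Each list is lossless modulo any member of another list. It is also lossless modulo the sum of one member from each of the other two lists.
- **(F2)** Let $Y,Z\subseteq[j]$ have size at least $0.9j$. Take a coset $\sigma_y$ of $K_{2,y}$ for each $y\in Y$, and a coset $\tau_z$ of $K_{3,z}$ for each $z\in Z$. If every $\sigma_y$ meets every $\tau_z$, then all these cosets have a common point.

Sets $\beta\subseteq W/K$ and $\beta'\subseteq W/K'$ are *consistent* if they have the same odd image modulo $K+K'$.

**Lemma 4.1** (Gluing). *Fix a frame. Let $\beta_{a,x}\subseteq W/K_{a,x}$ be sets of size at most $T/6$ and average size $w$, such that any two from different lists are consistent. Then some $\beta\subseteq W$ with $|\beta|\le5w$ has odd image $\beta_{a,x}$ modulo $K_{a,x}$ for every $(a,x)$.*

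*Proof.* We prove the following claim. If the sets are consistent, have size at most $T$, and are not all empty, then some $v\in W$ has $v+K_{a,x}\in\beta_{a,x}$ for at least $60\%$ of the indices.

The claim implies the lemma. Toggling the coset of $v$ in every set preserves consistency, lowers the average size by at least $1/5$, and raises no size by more than $1$. After at most $5w\le5T/6$ rounds all sets are empty, and no size has exceeded $T$. Let $\beta$ consist of the points used an odd number of times.

**Most flags lie in triangles.** Let $S=\sum_{a,x}|\beta_{a,x}|$. For $\omega=(x_1,x_2,x_3)$, put $K_\omega=\sum_aK_{a,x_a}$. A *flag* is a pair $(e,\omega)$ with $e\in\beta_{a,x_a}$, where $e$ remembers its index. There are $Sj^2$ flags. A flag is *isolated* if no other member of $\beta_{a,x_a}$ lies in $e+K_\omega$. Two applications of (F1) show that at most $4\eta Sj^2$ flags are not isolated.

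Group the flags by $\omega$ and the coset $e+K_\omega$. By consistency, the numbers of flags that the three lists contribute to a group have the same parity. Call the group a *triangle* if all three numbers are $1$, and call the flags outside triangles *bad*.

A group that contains an isolated flag but is not a triangle has at most two isolated flags and at least three others. So there are at most $F=8\eta Sj^2$ bad flags, and at least $(1-8\eta)Sj^2/3>80F$ triangles.

We will use the following fact repeatedly.

$(*)$ *If $e$ and $e'$ lie in a triangle, then $e'$ meets $e$, and no other member of the set containing $e'$ does.*

To see this, let $L$ be the sum of their two kernels. Within its own set, $e$ is the only member contained in $e+L$. By consistency, the other set has an odd number of members in $e+L$, and these are exactly its members that meet $e$. They all belong to the triangle, so $e'$ is the only one.

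**Choosing a good triangle.** Pick a triangle $(e_1,e_2,e_3)$, at some $(x_0,y_0,z_0)$, such that

1. each of $e_2$ and $e_3$ is in at most $j^2/40$ bad flags; and
2. at most $j/40$ of the flags $(e_2,(x,y_0,z_0))$ are bad.

At most $40F/j^2$ members violate the first condition, and each lies in at most $j^2$ triangles. At most $40F/j$ pairs $(e_2,z_0)$ violate the second, and each lies in at most $j$ triangles. Together they exclude at most $80F$ triangles, so the choice is possible.

**Finding the point.** Let $X$ be the set of $x$ for which $(e_2,(x,y_0,z_0))$ lies in a triangle. Then $|X|\ge39j/40$. By $(*)$, that triangle contains $e_3$. Its remaining member $\rho_x$ is the only member of $\beta_{1,x}$ that meets $e_2$, and also the only one that meets $e_3$.

Let $Z$ be the set of $z$ for which at most $j/4$ of the flags $(e_2,(x,y_0,z))$ are bad. Then $|Z|\ge0.9j$. Fix $z\in Z$. By $(*)$, the triangles of the remaining flags all contain the same $\tau_z\in\beta_{3,z}$, and they contain $\rho_x$ when $x\in X$. Thus $\tau_z$ meets $\rho_x$ for all but $j/4$ of the $x\in X$.

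The same argument for $e_3$ gives a set $Y$ with $|Y|\ge0.9j$ and cosets $\sigma_y\in\beta_{2,y}$, each meeting $\rho_x$ for all but $j/4$ of the $x\in X$.

Fix $y\in Y$ and $z\in Z$. For more than $0.4j$ values of $x$, both $\sigma_y$ and $\tau_z$ meet $\rho_x$. For these $x$, the difference of their representatives lies in $K_{1,x}+K_{2,y}+K_{3,z}$. By (F1) and (L1), it lies in $K_{2,y}+K_{3,z}$, so $\sigma_y$ meets $\tau_z$. Now (F2) gives a point $v$ that works for at least $1.8j$ of the $3j$ indices. ∎

We need two kinds of frames. The first reduces dimension quickly.

**Lemma 4.2** (Tensor frames). *Let $W\supseteq W_0=U_1\otimes U_2\otimes U_3\otimes U_0$. For $a=1,2,3$, let $(L_{a,x})_{x\in[j]}$ be $(T,\ell^{-2})$-lossless in $U_a$. Obtain $K_{a,x}$ from $W_0$ by replacing $U_a$ with $L_{a,x}$. These subspaces form a frame.*

*Proof.* Property (F1) follows from Lemma 3.2(a).

For (F2), all the given cosets lie in one coset of $W_0$, so we may translate them into $W_0$. Choose $p_y\in\sigma_y$ and $p'_z\in\tau_z$. By (L1), $\bigcap_{z\in Z}L_{3,z}=0$. Hence there are endomorphisms $M_z$ of $U_3$ that vanish on $L_{3,z}$ and satisfy $\sum_{z\in Z}M_z=I$. Let them act on the third factor, and set $v=\sum_zM_zp'_z$.

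Since $p'_z-p_y\in K_{2,y}+K_{3,z}$, we have $M_z(p'_z-p_y)\in K_{2,y}$. Summing over $z$ gives $v\in\sigma_y$. It follows that $v-p'_z\in K_{2,y}+K_{3,z}$ for all $y\in Y$. By (F1) and (L1), $v\in\tau_z$. ∎

The second kind still works when $|W|$ is only slightly larger than $T$.

**Lemma 4.3** (Polynomial frames). *Let $\dim W=D$ with $s+4\le D\le\ell^{10}$, and let $\kappa=\lfloor(D-s)/4\rfloor$. There is a frame with $j\le q$ whose members have dimension $\kappa$. Each of its lists is lossless modulo every subspace of dimension at most $2\kappa$.*

*Proof.* Identify $W$ with $\mathcal P_D$, in the variable $\xi$, and let
$$K_x=\ker J_x^{D-\kappa}=\operatorname{span}\{(\xi-x)^{D-1-i}:0\le i<\kappa\}.$$
Form the lists from three disjoint sets of $\lfloor q/3\rfloor$ points $x$. Since $u^3\ge q^2$, we have $u^{D-\kappa}\ge u^{s+3\kappa}>qTq^{2\kappa}$. By Lemma 3.1, each list is $(Tq^{2\kappa},4\ell^{-3})$-lossless. Lemma 3.2(b) gives the last assertion, and hence (F1).

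Next, any four of the $K_x$ are linearly independent. Indeed, send a functional $\Lambda$ on $\mathcal P_D$ to the polynomial $\zeta\mapsto\Lambda((\xi-\zeta)^{D-1})$. This map is a linear bijection, because $D<q$. It sends $f\mapsto f^{(i)}(x)$ to a nonzero multiple of $(\zeta-x)^{D-1-i}$. The $4\kappa\le D$ functionals involved are independent by Hermite interpolation.

For (F2), choose $p_{yz}\in\sigma_y\cap\tau_z$. For $y\ne y'$ and $z\ne z'$, consider the cycle $p_{yz},p_{yz'},p_{y'z'},p_{y'z}$. Its consecutive differences sum to zero and lie in four different $K_x$, so they all vanish. Hence all the $p_{yz}$ coincide. ∎

## 5 A shorter code

**Theorem 5.1.** *There are $R\le m\le T/4$, both of order $T^{1/2-o(1)}$, and linear maps $\pi_1,\dots,\pi_t$ on $V=\mathbb F_q^m$ with $\sum_i|\pi_i(V)|\le T^{3/2+o(1)}$, such that the following holds. Let $w(\alpha)$ be the average size of the $t$ odd images of $\alpha\subseteq V$.*

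*(a) If $0<|\alpha|\le T$, then $w(\alpha)>0$.*

*(b) If $w(\alpha)\le R$, then some $\beta\subseteq V$ with $|\beta|\le m$ has the same $t$ odd images as $\alpha$.*

We first prove a version with polynomial overhead in the dimension. We then apply it only to spaces of dimension $T^{o(1)}$.

### 5.1 The inner code

For the recursion to work, the list must be able to include any prescribed maps of small rank.

**Proposition 5.2.** *For $D\le T$ there is a number $G(D)\le(D+1)^{70}q^{O(\log\ell)}$ with the following property. Let $\dim W=D$, and let $\Phi$ be a nonempty list of linear maps on $W$ of rank at most $s$. Then $\Phi$ extends to a list $\Pi$ of at most $G(D)|\Phi|$ linear maps of rank at most $s+3$, such that:*

*If all odd images of $\alpha\subseteq W$ under $\Pi$ have size at most $w\le T/G(D)$, then some $\beta\subseteq W$ with $|\beta|\le G(D)w$ has the same odd images under $\Pi$.*

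*Proof.* We use induction on $D$. If $D\le s+3$, add the identity map, and take $\beta=\alpha$ and $G(D)=2$.

Otherwise, we choose a frame with $j\le(Dq)^2$. For each $\phi\in\Phi$ we also choose a subspace $K_\phi\le\ker\phi$ modulo which the first list of the frame is lossless. There are two cases.

**Case $D\le\ell^{10}$.** Use Lemma 4.3, and let $K_\phi$ be any $\kappa$-dimensional subspace of $\ker\phi$. Every chosen subspace has codimension $D-\lfloor(D-s)/4\rfloor$.

**Case $D>\ell^{10}$.** Let $r=\lfloor D^{1/5}\rfloor$. Choose a subspace $W_0=U_1\otimes U_2\otimes U_3$ whose factors have dimensions $r$, $r$ and $\lfloor D/r^2\rfloor$. Embed each factor in $\mathbb F_q^D$, restrict the fingerprints of $\mathbb F_q^D$ to it, and apply Lemma 4.2 to their kernels. Let
$$K_\phi=U_1\otimes U_2\otimes L_\phi,\qquad L_\phi=\{v\in U_3:\phi(U_1\otimes U_2\otimes v)=0\}.$$
The first list is lossless modulo $K_\phi$ by Lemma 3.2(a). The codimension of $L_\phi$ in $U_3$ is at most $r^2s$. So every chosen subspace has codimension at most
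$$\max(sD/r,\,sr^4)+r^2\le3sD^{4/5}\le D^{9/10}.$$

**The list $\Pi$.** Call the quotients of $W$ by the chosen subspaces its *children*. Link any two children that come from different lists of the frame. Also link each $W/K_\phi$ to every child from the first list.

For each link between $W/K$ and $W/K'$, fix fingerprints of $W/(K+K')$ and prescribe them on both children. Prescribe $\phi$ on $W/K_\phi$ as well. The total number of prescribed maps is at most
$$|\Phi|+2(3j^2+j|\Phi|)(Dq)^2\le(Dq)^7|\Phi|.$$
Apply the induction hypothesis to each child, and let $\Pi$ consist of all the resulting maps, pulled back to $W$. Let $G'$ be the maximum of $G$ over the possible dimensions of a child, and set $G(D)=(Dq)^7G'$.

Along any branch of the recursion, there are $O(\log\ell)$ steps with dimension above $\ell^{10}$, and the product of those dimensions is at most $D^{10}$. Each later step has dimension below $q$ and multiplies $D-s$ by at most $6/7$, so there are $O(\log\ell)$ of those too. This gives the stated bound on $G(D)$.

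**Decoding.** By induction, each child $c$ has a set $\beta_c$, of size at most $G'w\le T/6$, with the same odd images as $\alpha$ under that child's maps. The sets of two linked children are consistent, because their odd images in the common quotient agree under all fingerprints.

Lemma 4.1 now gives a set $\beta$ of size at most $5G'w$ whose odd image is $\beta_c$ in every child from the frame. Consider a child $c=W/K_\phi$, and take the symmetric difference of $\beta_c$ and the odd image of $\beta$. It has size at most $T$, and its odd image modulo every $K_\phi+K_{1,x}$ is empty. By (L2), it is empty.

So $\beta$ has odd image $\beta_c$ in every child, and therefore agrees with $\alpha$ under $\Pi$. ∎

### 5.2 Assembling the code

*Proof of Theorem 5.1.* Let $g$ be largest with $6d^{2g}\le T$. Put $V=(\mathbb F_q^d)^{\otimes g}$ and $m=d^g$. Then $g=\Theta(\sqrt\ell)$ and $m=T^{1/2-o(1)}$.

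For a pattern $\nu\in(\mathbb F_q\cup\{*\})^g$, let $V_\nu$ be the quotient of $V$ obtained by applying $J^b_{\nu_i}$ to each factor $i$ with $\nu_i\ne*$. A *completion* of $\nu$ fills in all its stars, and a *plane* is a pattern with exactly two stars.

Fix fingerprints of $V_\omega$ for every $\omega\in\mathbb F_q^g$. For each plane $\nu$, apply Proposition 5.2 to $V_\nu$, prescribing the fingerprints of all its completions. Call the resulting list $\Pi_\nu$. Let $\pi_1,\dots,\pi_t$ be the maps of all the $\Pi_\nu$, pulled back to $V$ and listed with multiplicity.

There are $\binom g2q^{g-2}$ planes, each of dimension $D=d^2b^{g-2}=2^{O(\sqrt\ell\log\ell)}$. So some $B=2^{O(\sqrt\ell\log\ell)}=T^{o(1)}$ satisfies
$$G(D)\le B,\qquad t\le q^{g-2}B,\qquad q^g\le mB,\qquad(2g)^g\le B.$$
Set $R=m/B^3$. By (1), $\sum_i|\pi_i(V)|\le tq^{s+3}\le T^{3/2+o(1)}$.

**Part (a).** Take a nonempty set of size at most $T$ in any $V_\nu$. By Lemma 3.2(a) and (L2), we can fill in the stars one at a time, and then choose a fingerprint, keeping the odd image nonempty throughout. The all-star pattern gives (a).

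**Part (b).** Let $w(\alpha)\le R$. Call a subset of $V_\nu$ *faithful* if it has the same odd image as $\alpha$ under every fingerprint of every completion of $\nu$. Filling in a star takes faithful sets to faithful sets. By the previous paragraph, two faithful subsets of $V_\nu$ of total size at most $T$ are equal.

We construct a faithful set $\beta_\nu$ for each pattern with $e\ge2$ stars, by induction on $e$. Let $S_e$ be the total size of these sets.

For a plane $\nu$, let $w_\nu$ be the size of the largest odd image of $\alpha$ under $\Pi_\nu$. Then $\sum_\nu w_\nu\le tR\le m^2/B$. Proposition 5.2 gives a set $\beta_\nu$ that agrees with $\alpha$ under all of $\Pi_\nu$, and
$$S_2\le BtR\le m^2\le T/6.$$

For a pattern $\nu$ with $e\ge3$ stars, use the tensor frame on its first three starred factors. Its $3q$ quotients correspond to patterns with $e-1$ stars. Two of their sets from different lists are consistent, since both have faithful odd images in the common quotient. Lemma 4.1 glues these sets into a faithful $\beta_\nu$. Each pattern is used by at most $g$ patterns with one more star, so
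$$S_e\le\frac{5g}{3q}S_{e-1}\le\frac{2g}{q}S_{e-1}.$$
In particular, all sizes stay at most $T/6$, as the induction requires.

For the all-star pattern we obtain $\beta\subseteq V$ with
$$|\beta|\le(2g/q)^{g-2}BtR\le B^3R=m.$$
Its odd image in each plane $\nu$ is faithful, and hence equals $\beta_\nu$. So $\beta$ agrees with $\alpha$ under every $\pi_i$. ∎

## 6 The SDP gap

The passage from the code to the gap follows [BGH+12, CPR15].

### Construction

Take the maps of Theorem 5.1. Let $\Gamma\subseteq\mathbb F_2^V$ be the $\mathbb F_2$-span of the indicators of the fibers $\pi_i^{-1}(v)$. This is the vertex set, so
$$n=|\Gamma|,\qquad\log n\le T^{3/2+o(1)}.\tag{2}$$

Fix $\varepsilon\in(0,1]$, and define $p$ by $1-2p=e^{-\varepsilon/t}$. One step of the walk adds the indicator of $\pi_i^{-1}(v)$ with probability $p$, independently for each pair $(i,v)$. Let $A$ be its transition matrix.

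Every character of $\Gamma$ has the form $\chi_\alpha(f)=(-1)^{\sum_{y\in\alpha}f(y)}$ for some $\alpha\subseteq V$. Adding the indicator of $\pi_i^{-1}(v)$ flips $\chi_\alpha$ exactly when $v$ is in the $i$th odd image of $\alpha$. Thus $\chi_\alpha=\chi_\beta$ if and only if $\alpha$ and $\beta$ have the same odd images, and
$$A\chi_\alpha=e^{-\varepsilon w(\alpha)}\chi_\alpha.\tag{3}$$
In particular, $A$ is a walk matrix. By Theorem 5.1(a), the signs $\chi_{\{y\}}(f)$, $y\in V$, are uniform and $T$-wise independent when $f$ is uniform in $\Gamma$.

**Choice of sparsity.** Let $N=|V|=q^m$ and $k=\lceil n/\sqrt N\rceil$. The characters $\chi_{\{y\}}$ are distinct, so $n\ge N$ and $k\le2n/\sqrt N$.

**Proposition 6.1.** $\mathrm{SDP}_k(A)\ge e^{-\varepsilon}$.

*Proof.* Let $X$ be $1/N$ times the orthogonal projection onto the span of the $\chi_{\{y\}}$. It is PSD with trace $1$. By Cauchy–Schwarz,
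$$\sum_{f,f'}|X_{ff'}|\le n\|X\|_F=n/\sqrt N\le k.$$
Since $w(\{y\})=1$, equation (3) gives $\operatorname{tr}(AX)=e^{-\varepsilon}$. ∎

**Proposition 6.2.** $\mathrm{OPT}_k(A)\le2e^{-\varepsilon R}$.

*Proof.* We use norms and inner products for the uniform probability measure on $\Gamma$. Let $P$ project onto the span of the $\chi_\alpha$ with $w(\alpha)\le R$. By Theorem 5.1(b), every function $h$ in this span is a multilinear polynomial of degree at most $m$ in the signs $\chi_{\{y\}}$.

Bonami's lemma [O'D14, Chapter 9] states that such a polynomial in independent uniform signs satisfies $\|h\|_4\le3^{m/2}\|h\|_2$. Our signs are $4m$-wise independent, so the second and fourth moments are unchanged and the same bound holds.

Let $x$ be $k$-sparse with $\|x\|_2=1$. By Hölder's inequality,
$$\|Px\|_2^2=\langle x,Px\rangle\le\|x\|_{4/3}\|Px\|_4\le(k/n)^{1/4}\,3^{m/2}\,\|Px\|_2.$$
Hence $\|Px\|_2^2\le\sqrt2\cdot3^mq^{-m/4}\le e^{-m}$. By (3), the eigenvalues of $A$ on the kernel of $P$ are at most $e^{-\varepsilon R}$. Therefore
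$$\langle x,Ax\rangle\le e^{-m}+e^{-\varepsilon R}\le2e^{-\varepsilon R}.\qquad∎$$

**Theorem 6.3.** *For infinitely many $n$ there are $k$ and $R\ge(\log n)^{1/3-o(1)}$ with the following property. For every $\varepsilon\in(0,1]$, some $n\times n$ walk matrix $A$ satisfies*
$$\mathrm{SDP}_k(A)\ge e^{-\varepsilon}\qquad\text{and}\qquad\mathrm{OPT}_k(A)\le2e^{-\varepsilon R}.$$

*Proof.* Combine Propositions 6.1 and 6.2 and let $T\to\infty$. Then $n\ge q^m\to\infty$. Since $R=T^{1/2-o(1)}$, equation (2) gives $R\ge(\log n)^{1/3-o(1)}$. ∎

Taking $\varepsilon=1/\log\log n$ gives SDP value $1-o(1)$ and gap at least $\exp((\log n)^{1/3-o(1)})$. Taking $\varepsilon=\ln(2R)/R$ gives a graph in which both the SDP value and the expansion of every nonempty set of at most $k$ vertices are at least $1-(\log n)^{-1/3+o(1)}$.
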